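# A Sensitivity Theorem for Decision Tree Size, and a Variable Selection Criterion That Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

For a completely specified decision table with $L$ binary variables, we estimate the number $s$ of leaves of a minimum decision tree by two parameters. The first, $\alpha$, measures how many variables can be made active independently. The second, $\kappa$, is the number of variables one may have to fix to make a subtable constant. We prove

$$\max(\alpha,\kappa)\le\log s=O(\kappa\alpha^2\log^6 2L),$$

and show that the total exponent 3 cannot be lowered. The upper bound is attained by top-down variable selection with a new criterion $\Gamma_S$, which counts active subtables of all arities. Its tree always has at most $(L+1)^{6\log^2 s}$ leaves. A randomized version has the same guarantees with high probability and takes expected $O(L^2 2^L)$ operations.

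We also compare this tree with stronger procedures. If the table has a bounded-error randomized tree with $2^\rho$ leaves, the logarithm of the size of our tree is $O(\rho^{2.943}\log^2 2L)$; this uses a recent theorem of Kothari. If a bounded-error quantum algorithm evaluates the table with $Q$ queries to a list of $M\ge2$ conjunctions, it is $O(Q^6\log^5M\log^3 2L)$.

## 1. Introduction

A decision table assigns an action to each combination of $L$ binary conditions. A decision tree finds this action by testing the conditions one at a time. The usual way to obtain a small tree is the variable selection method (VSM): give each variable a score, test the best one, and repeat on the two resulting subtables.

The paper [3C] studies three scores: the activity, entropy and discriminant criteria $\Gamma_A,\Gamma_H,\Gamma_D$. It examines them on two kinds of optimal variables. The criterion $\Gamma_A$ recognizes totally essential variables, while the other two recognize quasi-decisive variables. That paper asks whether performance relative to the optimum can be proved. It also regards the minimum number of nodes as an intrinsic complexity of the table.

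The three criteria themselves have no useful worst-case guarantee. They agree on monotone two-action tables, and Blanc, Lange and Tan give such tables with $O(L)$ leaves on which they produce $2^{\Omega(L)}$ leaves [BLT20, Theorem 6(a)]. The guarantees for top-down methods in [BLT20, BGL20] concern trees that may err on a fraction of the inputs. The method of Ehrenfeucht and Haussler [EhH89] gives an exact tree of size $L^{O(\log s)}$, where $s$ is the optimum, but it is a backtracking search.

Behind this lies a structural question: what forces a table to have only large trees? For depth, the answer is Huang's sensitivity theorem [Hua19]. The minimum depth is polynomially related to the largest number of variables active at one rule. This answer fails for size. The conjunction of $L$ variables has a rule with $L$ active variables and a tree with only $L+1$ leaves.

In this paper we show that graded forms of the two notions in [3C] answer the question for size. The *activity dimension* $\alpha$ extends total essentiality, and the *deciding width* $\kappa$ extends quasi-decisiveness. Each is an elementary lower bound on $\log s$, and neither suffices alone. Our main result (Theorems 4.7 and 4.8) is that, for completely specified tables,

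$$\log s=O(\kappa\alpha^2\log^6 2L),$$

with the best possible total exponent.

The proof analyzes a new criterion $\Gamma_S$. Where $\Gamma_A$ counts active pairs, $\Gamma_S$ counts active subtables of every arity. Its tree is exact and has size quasi-polynomial in $s$ and $L$ (Theorem 4.2).

The analysis has two further consequences. First, the logarithm of deterministic tree size was bounded in [CDM23] by the fourth power of the logarithm of randomized size, up to factors polylogarithmic in $L$. Using [Kot26], we obtain the exponent 2.943 (Theorem 4.10). Second, quantum queries to a list of $M$ conjunctions save at most a polynomial, up to factors polylogarithmic in $L$ and $M$ (Theorem 4.12).

Several ideas come from earlier work. Counting leaves by their light edges is from [EhH89]. Lemma 4.3 is a form of a bound of Karpovsky and Milman [KaM78], and Lemma 4.5 adapts the disambiguation argument of Alon, Hanneke, Holzman and Moran [AHH21]. Random restrictions that preserve full degree, and sets of inputs separated by sensitive variables, were used by Chattopadhyay, Dahiya and Lovett to study polynomial sparsity [CDL25]; see also [BBC26].

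## 2. Definitions and Preliminaries

A table is a total mapping $f:\{0,1\}^L\to\{a_1,\dots,a_K\}$. We identify the actions with the unit vectors of $\mathbb R^K$ and assume that the initial table is not constant. Logarithms are binary, and $\ell=\log 2L$. All implied constants are absolute; in particular, they do not depend on $K$.

### 2.1. Subtables, cubes and trees

A *fixation* of a set $V$ of variables is a word $\omega\in\{0,1,*\}^V$. Starred variables are *free*. The vectors agreeing with a fixation form a *cube*, whose *width* is the number of fixed variables. A *subtable* is the restriction of $f$ to a cube.

The *size* $\|T\|$ of a tree is its number of leaves, which is one more than the cost used in [3C]. No path tests a variable twice. We write $s=s(f)$ for the minimum size of a tree for $f$.

The vector $x^B$ is obtained from $x$ by complementing the variables in $B$. A variable $i$ is *active at* $x$ if $f(x)\ne f(x^{\{i\}})$. These two vectors then form an active pair.

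### 2.2. Activity dimension and deciding width

A set $V$ is *independently active with center* $c\in\{0,1\}^V$ if for every $A\subseteq V$ there is a vector $x_A$ such that

1. within $V$, the vector $x_A$ differs from $c$ exactly on $A$;
2. every variable of $A$ is active at $x_A$.

The values outside $V$ may depend on $A$ arbitrarily. The *activity dimension* $\alpha$ is the largest cardinality of such a set. Any set of totally essential variables is independently active.

The *deciding width* $\kappa$ is the least integer such that every subtable can be made constant by fixing at most $\kappa$ of its variables to suitable values. Thus $\kappa=1$ means that every nonconstant subtable has a decisive or quasi-decisive variable. This parameter is the minimum certificate size, maximized over restrictions (cf. [DaM22]). Both $\alpha$ and $\kappa$ are at least 1.

**Lemma 2.1.** $\max(\alpha,\kappa)\le\log s$.

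*Proof.* If $i\in A\setminus B$, the path of $x_A$ must test $i$, and $x_B$ has the other value there. So the $2^\alpha$ vectors $x_A$ reach different leaves. Every subtable has a tree with at most $s$ leaves, and this tree has a leaf at depth at most $\log s$. □

Neither parameter alone bounds $\log s$ polynomially.

**Example 2.2.** For $x_1y_1\vee\dots\vee x_my_m$ we have $\kappa\le2$. The set $\{x_1,\dots,x_m\}$ is independently active with center $1\cdots1$, as one sees by taking $y_j=1-x_j$. Hence $\log s\ge m$.

**Example 2.3.** Let the variables orient the edges of the complete graph on $m\ge3$ vertices, and let $f$ say whether there is a sink [CMS19]. Then $\alpha\le4$, while $\log s\ge\kappa\ge m-1$.

To bound $\kappa$, fix at most $m-2$ edges. Some vertex can still be made a sink. We may assume that at least one edge is fixed. The free edges form a connected graph, and orienting a spanning tree toward the tail of a fixed edge prevents all sinks. So the subtable is not constant.

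To bound $\alpha$, note that at most three vertices have out-degree one. A vector with four active edges therefore has a sink, and all its active edges enter that sink. Suppose that five edges form an independently active set $V$. In $x_V$ they all enter a sink $v$. For $|A|=4$, the sink of $x_A$ must again be $v$, but the fifth edge leaves $v$. This is a contradiction.

### 2.3. Results used

Degrees are those of real multilinear polynomials. Of the following results, the main upper bound uses only (F1).

**(F1)** [Hua19] A Boolean function of degree $n$ has a vector with at least $\sqrt n$ active variables.

**(F2)** [GPW18] For every $k\ge2$ there is a Boolean function of $O(k^2\log k)$ variables that requires depth $\Omega(k^2)$ and whose true vectors are a disjoint union of cubes of width $O(k\log k)$.

**(F3)** [Kot26] If a Boolean function of $n$ variables requires depth $n$, every randomized algorithm for it with error at most $1/3$ makes $\Omega(n^{0.5148})$ tests in the worst case.

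**(F4)** Suppose a polynomial of degree $D$ is everywhere within $1/3$ of a Boolean function. Then the degree of the function [ABK21] and the number of variables active at any vector [NiS94] are $O(D^2)$.

**(F5)** Each output probability of a $Q$-query quantum algorithm is a polynomial of degree at most $2Q$ in the input bits [BBC01]. Let $q_j$ be the probability of querying bit $j$ on input $u$, summed over the $Q$ queries. If the algorithm gives different answers on $u$ and $v$, each with probability at least $2/3$, then $\sum_{j:u_j\ne v_j}q_j=\Omega(1/Q)$ [BBB97].

## 3. A criterion for variable selection

Let $g:\{0,1\}^n\to\mathbb R^K$ be any function. A variable $i$ gives three *slices*, which are functions of the other variables. Two are the restrictions $g_{i0}$ and $g_{i1}$, and the third is $g_{i*}=g_{i1}-g_{i0}$. Slicing operations on different variables commute, so $g_\omega$ is defined for each fixation $\omega$ of any set of variables.

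If $\omega\in\{0,1,*\}^n$, then $g_\omega$ is the alternating sum of $g$ over the cube $\omega$. We call $\omega$ *active* if this sum is nonzero, and put

$$\Phi(g)=2^{-n}\,\bigl|\{\omega\in\{0,1,*\}^n:g_\omega\ne0\}\bigr|.$$

For a table, activity means that some action occurs unequally often on the even and the odd vectors of the cube. Equivalently, the indicator of some action has full degree in the free variables. Modulo 2, these $3^n$ sums form the extended truth vector of switching theory [DDT78].

**Lemma 3.1.**

(a) $\Phi(g\pm h)\le\Phi(g)+\Phi(h)$.

(b) $2\Phi(g)=\Phi(g_{i0})+\Phi(g_{i1})+\Phi(g_{i*})$.

(c) Every slice of $g$ has value of $\Phi$ at most $\Phi(g)$. If $g\ne0$, then $\Phi(g)\ge1$.

(d) If one slice in the variable $i$ is zero, the other two have value $\Phi(g)$.

(e) A table satisfies $\Phi(f)\le s(f)$, and a constant table has $\Phi=1$.

*Proof.* Part (a) follows from linearity. Part (b) sorts the fixations by their $i$-th symbol.

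Each slice is a sum or difference of the other two. By (a), no term on the right of (b) exceeds the sum of the others, so each is at most $\Phi(g)$. Slicing down to one nonzero value gives the rest of (c).

If one slice is zero, the other two agree up to sign, and (b) gives (d).

By repeated use of (d), a nonzero vector times the indicator of a cube has $\Phi=1$. A table is a sum of $s$ such functions, one for each leaf of a minimum tree. Now (a) gives (e). □

**Lemma 3.2.** If $\sigma$ fixes the variables of $U$ to binary values, then

$$\Phi(g)\le\Phi(g_\sigma)+\sum_{i\in U}\Phi(g_{i*}).$$

*Proof.* Parts (a) and (b) of Lemma 3.1 give $\Phi(g)\le\Phi(g_{ib})+\Phi(g_{i*})$ for $b=0,1$. Apply this to the variables of $U$ in turn. By (c), fixing earlier variables does not increase the later terms. □

**Subtable criterion $\Gamma_S$.** In a nonconstant subtable $g$, select a variable with the largest value of

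$$S_i=\Phi(g_{i*}).$$

Up to a factor common to all variables, $S_i$ is the number of active fixations in which $i$ is free. Counting only those in which $i$ is the sole free variable would give the activity $A_i$ of [3C].

We have $S_i=0$ for a nonessential variable and $S_i\ge1$ for every other variable. Thus $\Gamma_S$ never selects a nonessential variable.

**Example 3.3.** For $f=x_4\oplus x_1(x_2\oplus x_3)$ the values are as follows.

| variable | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $A_i$ | 4 | 4 | 4 | 8 |
| $8S_i$ | 21 | 18 | 18 | 20 |

The criterion $\Gamma_A$ selects the totally essential variable 4, whereas $\Gamma_S$ selects 1. Either choice can be completed to a minimum tree with 10 leaves.

Approximate scores will be enough. An *$S$-tree* is a tree that stops exactly at constant subtables and otherwise tests a variable with $S_i\ge\frac12\max_jS_j$.

**Lemma 3.4.** Given the expanded table, a randomized algorithm constructs a tree for it in expected $O(L^22^L)$ word operations. The result is an $S$-tree with probability at least $1-2^{-L}$.

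*Proof.* At a node with $n$ free variables, first scan the subtable to see whether it is constant. If it is not, draw $\lceil CL(3/2)^n\rceil$ independent uniform fixations, where $C$ is a large constant. Select the variable that is free in the most active samples.

A sample with $j$ stars is tested in $O(n+2^j)$ operations, using one counter per action. The mean of $2^j$ is $(4/3)^n$, so the node costs $O(L2^n)$ in expectation. The sum of $2^n$ over all nodes is at most $(L+1)2^L$.

The count for $i$ is binomial. Its mean is proportional to $S_i$ and is at least $CLS_i/2$. Since $S_i=0$ or $S_i\ge1$, Chernoff's bound puts the count between $2/3$ and $4/3$ of its mean, except with probability $2e^{-CL/54}$. A union bound over at most $L2^L$ counts finishes the proof. □

## 4. Properties of the criterion

Throughout this section, $T$ is any $S$-tree for $f$.

### 4.1. Comparison with a minimum tree

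**Lemma 4.1.** Suppose that $p\ge1$ and that every nonconstant subtable $g$ satisfies $\max_iS_i\ge\Phi(g)/p$. Then

$$\log\|T\|\le4p\,\ln\Phi(f)\,\log(L+1).$$

*Proof.* The variable tested at $g$ has $S_i\ge\Phi(g)/2p$. By Lemma 3.1(b), one child has value at most $(1-1/4p)\Phi(g)$. Choose such a child and call the edge to it *light*. The other child has value at most $\Phi(g)$.

Every leaf has value 1, so a path contains at most $r=4p\ln\Phi(f)$ light edges. A leaf is determined by the set of depths at which its path uses light edges. There are at most $(L+1)^r$ such sets. □

**Theorem 4.2.** For every table,

$$\log\|T\|\le6\kappa\,\log\Phi(f)\,\log(L+1).\tag{1}$$

In particular, $\|T\|\le(L+1)^{6\log^2s}$.

*Proof.* Let $g$ be a nonconstant subtable, and put $S=\max_iS_i\ge1$. Some fixation of at most $\kappa$ variables makes $g$ constant. Lemma 3.2 gives

$$\Phi(g)\le1+\kappa S\le2\kappa S.$$

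Lemma 4.1 with $p=2\kappa$ gives (1). The last assertion follows from Lemmas 2.1 and 3.1(e). □

### 4.2. The sensitivity theorem

It remains to bound $\Phi$ by means of active pairs alone. Call a set $V$ *full* for $g$ if $g_\omega\ne0$ for every $\omega\in\{0,1,*\}^V$. Let $d$ be the largest cardinality of a full set for $f$.

**Lemma 4.3.** $\Phi(f)\le(L+1)^d$.

*Proof.* We show by induction on the number of variables that

$$\Phi(g)\le\sum_{V\text{ full for }g}2^{-|V|}.$$

This is clear when there are no variables. Otherwise choose a variable $i$, and consider a set $V$ not containing $i$.

If $V$ is full for one of the three slices, it is full for $g$. If it is full for all three, then $V\cup\{i\}$ is also full for $g$. So if $V$ is full for exactly $j$ slices, the sets $V$ and $V\cup\{i\}$ together contribute at least $(j/2)2^{-|V|}$ to the sum for $g$. That sum is therefore at least half the total of the sums for the three slices. The induction hypothesis and Lemma 3.1(b) complete the step.

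Finally, at most $(L+1)^d$ sets have cardinality at most $d$. □

For a fixation $\omega$ of $V$, say that a cube is *$k$-wide for $\omega$* if it meets the cube $\omega$ and fixes at least $k$ of the starred variables of $V$.

**Lemma 4.4.** Let $\omega$ be uniform in $\{0,1,*\}^V$. For every integer $k\ge1$, a given cube is $k$-wide with probability at most $2^{-k}$. If $|V|\ge32$, then $\omega$ has at least $|V|/6$ stars with probability at least $3/4$.

*Proof.* Scan the variables of $V$ fixed by the cube, skipping those where $\omega$ agrees with it. Each remaining symbol is equally likely to be a star or a contradiction. Being $k$-wide requires the first $k$ such symbols to exist and to be stars. The second assertion is Chebyshev's inequality, which bounds the failure probability by $8/|V|$. □

The next lemma is where the activity dimension enters.

**Lemma 4.5.** Let $V$ be any set of $n\ge1$ variables. There is a family of at most $2^{\alpha\log^2(2n+1)}$ cubes with the following property. Every vector $x$ lies in a member that fixes all variables of $V$ active at $x$.

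*Proof.* A set $X\subseteq\{0,1\}^L$ *supports* a pair $(U,c)$, with $U\subseteq V$, if $U$ is independently active with center $c$ and all the vectors $x_A$ can be chosen in $X$. Activity always refers to the whole table $f$. Let $\nu(X)$ be the number of supported pairs. For nonempty $X$,

$$1\le\nu(X)\le(2n+1)^\alpha.$$

For $i\in V$ and $b\in\{0,1\}$, put

$$X'=\{x\in X:x_i=b,\ i\text{ is active at }x\},\qquad X''=\{x\in X:x_i=1-b\}.$$

A pair supported by either part does not involve $i$, because $x_i$ is constant on that part. A pair supported by both parts extends to a pair supported by $X$: add $i$ with $c_i=1-b$. Consequently,

$$\nu(X')+\nu(X'')\le\nu(X).$$

Designate one of these two parts, with $\nu\le\nu(X)/2$, as the *small part* for $(i,b)$. This choice depends only on $X$, $i$ and $b$.

Given $x$, start with $X=\{0,1\}^L$. As long as $x$ belongs to a small part of $X$, replace $X$ by such a part. There are at most $r=\alpha\log(2n+1)$ steps, each with at most $2n$ possibilities. Hence at most $(2n+1)^r$ final sets occur.

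For a final set $X$, form the cube that imposes $x_i=b$ for every $(i,b)$ whose small part is $X''$. The given vector satisfies all these conditions, since it lies in no small part. If $i\in V$ is active at $x$ and $b=x_i$, then $x\in X'$. So the small part for $(i,b)$ is $X''$, and the cube fixes $i$. □

**Lemma 4.6.** $d=O(\alpha^2\ell^4)$.

*Proof.* We may assume $d\ge32$. Let $V$ be a full set of cardinality $d$, and take the family of Lemma 4.5 for $V$. Put $k=\lceil\sqrt{d/6}\,\rceil$.

Let $\omega$ be a fixation of $V$ with at least $d/6$ stars. Since $f_\omega\ne0$, the variables outside $V$ can be fixed so that the indicator of some action has full degree in the starred variables. By (F1), this subtable contains a vector $x$ at which at least $k$ starred variables are active. The member of the family assigned to $x$ is $k$-wide for $\omega$.

By Lemma 4.4 and a union bound over the family,

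$$\tfrac34\le2^{\alpha\log^2(2d+1)}\,2^{-k}.$$

Thus $\sqrt{d/6}\le\alpha\log^2(2d+1)+1$. Since $d\le L$, the lemma follows. □

Combining (1) with Lemmas 2.1, 4.3 and 4.6 gives the main theorem.

**Theorem 4.7.** For every nonconstant, completely specified table with $L$ variables, and every $S$-tree $T$ for it,

$$\max(\alpha,\kappa)\le\log s\le\log\|T\|=O(\kappa\alpha^2\log^6 2L).$$

### 4.3. Optimality of the exponent

The following tables come from the construction of Ben-David, Hatami and Tal [BHT17], combined with the standard substitution of parities for variables (cf. [Urq11]).

**Theorem 4.8.** For every $k\ge2$ there is a two-action table with

$$L=O(k^3\log k),\qquad \alpha,\kappa=O(k\log k),\qquad \log s=\Omega(k^3).$$

Hence no bound $\log s=O(\max(\alpha,\kappa)^c\,\ell^{c'})$ holds with constants $c<3$ and $c'$.

*Proof.* Take the function $g$ of (F2). Let its cubes have width at most $w=O(k\log k)$, and let $D=\Omega(k^2)$ be its minimum depth.

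Define $g'(x,y,z)=1$ when $x,y,z$ lie in the same one of these cubes. Since $g'(x,x,x)=g(x)$, the function $g'$ requires depth at least $D$. Its true vectors are a union of cubes of width at most $3w$, any two of which conflict on at least three variables. So a false vector of $g'$ has at most one active variable.

Let $h$ be the disjunction of $k$ copies of $g'$ on disjoint variables. Obtain $f$ from $h$ by replacing each variable by the parity of two new variables. The true vectors of $f$ are a union of cubes of width at most $6w$, so $\kappa\le6w$. At most $\max(6w,2k)$ variables are active at any vector, and this also bounds $\alpha$.

An adversary can force $kD$ tests for $h$. It keeps each copy undetermined through the first $D-1$ tests of that copy, and then answers according to a consistent false vector. The value of $h$ remains undetermined until every copy has received $D$ tests.

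In a tree for $f$, allow both answers to the first test in each pair. Answer the second test so that the parity follows the adversary. Every resulting path passes at least $kD$ nodes where both answers are allowed. Thus $s\ge2^{kD}$. □

### 4.4. Comparison with randomized trees

Suppose that some probability distribution on trees, each with at most $2^\rho$ leaves, returns $f(x)$ with probability at least $2/3$ for every $x$. Necessarily $\rho\ge1$. Put $k=\lceil\rho\rceil+5$. The distribution restricts to every subtable without increasing the number of leaves.

**Lemma 4.9.** Every nonconstant subtable $g$ satisfies $\Phi(g)\le41kS$, where $S=\max_iS_i$.

*Proof.* Since $S\ge1$, it is enough to exclude $\Phi(g)>1+40kS$. Assume this inequality.

The coordinates of a nonzero vector have nonzero sum over a uniformly random subset with probability at least $1/2$. Hence some set of actions has an indicator $h$ for which at least half of the starred active fixations of $g$ remain active. They are also active for $1-h$. The starless fixations contribute exactly 1 to $\Phi(g)$. Therefore both $u=h$ and $u=1-h$ satisfy

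$$\Phi(u)>20kS,\qquad \Phi(u_{i*})\le S\quad\text{for all }i.$$

Define a distribution $\mu_u$ on vectors as follows. Choose a uniform active fixation of $u$, and then a vector in its cube with $u=1$. For a cube $\sigma$ of width $j\le k$, count the fixations that fix these $j$ variables as $\sigma$ does. Lemma 3.2 gives

$$\mu_u(\sigma)\ge2^{-j}\,\frac{\Phi(u_\sigma)}{\Phi(u)}\ge\frac{19}{20}\,2^{-j}.\tag{2}$$

On a uniform input, the randomized tree goes deeper than $k$ with probability at most $2^{\rho-k}\le1/32$. So for some $b\in\{0,1\}$, with probability at least $31/64$, it stops within depth $k$ at an action whose value under $h$ is $b$.

Take the distribution $\mu_u$ supported on $h=1-b$. By (2), the tree errs under it with probability at least $\frac{19}{20}\cdot\frac{31}{64}>\frac13$. This is a contradiction. □

**Theorem 4.10.** Under the assumption of this subsection, $\log\|T\|=O(\rho^{2.943}\ell^2)$.

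*Proof.* By Lemmas 4.1, 4.3 and 4.9, $\log\|T\|=O(\rho d\ell^2)$. It remains to prove $d=O(\rho^{1.943})$, and we may assume $d\ge32$.

Choose a uniform fixation $\omega$ of a largest full set, independently of the random tree. By Lemma 4.4, the tree has a $k$-wide leaf with probability at most $1/32$. Markov's inequality and Lemma 4.4 give an $\omega$ with at least $d/6$ stars for which this probability, over the tree alone, is at most $1/16$.

Fix the variables outside the full set so that some action indicator has full degree in the starred variables. As depth is at least degree, this indicator requires depth equal to its number of variables.

On this subtable, stop the randomized tree after $k$ tests of free variables. It computes the indicator with error at most $1/3+1/16$. A constant number of repetitions reduces the error to $1/3$. Now (F3) gives $k=\Omega(d^{0.5148})$, and $1/0.5148<1.943$. □

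### 4.5. Comparison with quantum procedures

Let $C_1,\dots,C_M$ be cubes of arbitrary widths, with $M\ge2$. A query asks, in superposition over $j$, whether the unknown vector lies in $C_j$. Suppose that an algorithm with $Q$ such queries returns $f(x)$ with probability at least $2/3$ for every $x$. Put $m=\lceil\log M\rceil+2$.

**Lemma 4.11.** We have $d,\alpha=O(Q^2m^2)$ and $\kappa=O(Q^2m\alpha\ell)$.

*Proof.* Let $V$ be a full set or an independently active set, with $|V|\ge32$. By Lemma 4.4, some fixation $\omega$ of $V$ has at least $|V|/6$ stars and makes none of the listed cubes $m$-wide.

If $V$ is full, fix the other variables so that some action indicator has full degree. If $V$ is independently active with center $c$, put $A=\{i\in V:\omega_i\ne c_i\}$ and fix the other variables as in $x_A$. In this second case the subtable contains $x_A$, and all its free variables are active there.

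On either subtable, each listed test depends on fewer than $m$ variables. By (F5), every action indicator is approximated within $1/3$ by a polynomial of degree at most $2Qm$. Then (F4) gives $|V|=O(Q^2m^2)$.

To bound $\kappa$, take a nonconstant subtable $g$. Restrict the listed cubes to it, ignoring those that become empty. Since $M2^{-m}<1$, some vector $z$ lies in no restricted cube of width at least $m$.

If $z\in C_j$, let $H_j$ be the set of variables fixed by the restricted cube. Otherwise let $H_j$ consist of one variable at which $z$ violates it. In both cases $|H_j|\le m$, and changing the answer to test $j$ requires changing a variable of $H_j$.

Take the numbers $q_j$ of (F5) for the run on $z$, and give variable $i$ the weight $\sum_{j:i\in H_j}q_j$. The total weight is at most $mQ$. Call $B$ a *block* if $g(z^B)\ne g(z)$. By (F5), every block has weight $\Omega(1/Q)$. A variable drawn in proportion to weight therefore meets any given block with probability $\Omega(1/(mQ^2))$.

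If $B$ is an inclusion-minimal block, all its variables are active at $z^B$. Suppose that every subset of some set $U$ is the intersection of $U$ with a minimal block. Then $U$ is independently active, with the restriction of $z$ as center, so $|U|\le\alpha$. By the Sauer–Shelah lemma [Sau72], there are at most $(L+1)^\alpha$ minimal blocks.

It follows that $O(mQ^2\alpha\ell)$ independent draws meet all minimal blocks with positive probability. Fixing the drawn variables as in $z$ makes $g$ constant. □

From (1) and Lemmas 4.3 and 4.11 we obtain the following.

**Theorem 4.12.** If a bounded-error quantum algorithm evaluates $f$ with $Q$ queries to a list of $M\ge2$ cubes, then

$$\log\|T\|=O(Q^6\log^5M\log^3 2L).$$

**Note 4.13.** Conversely, a tree with $s$ leaves can be evaluated by $O(\log s)$ deterministic tests chosen from the $2s-1$ cubes of its nodes. At each step one tests a node that separates the remaining leaves in a balanced way. Hence the least possible value of $Q+\log M$ is polynomially equivalent to $\log s$, up to powers of $\ell$.

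## 5. Discussions and Conclusions

The two kinds of optimal variables examined in [3C] lead to two obstructions to small trees: a large independently active set, and a subtable that cannot be made constant by fixing few variables. Up to a cube and logarithmic factors, these obstructions account for the logarithm of the minimum size of every completely specified table. Neither can be omitted, and the cube is necessary.

One criterion attains all our upper bounds, without knowing $\alpha$, $\kappa$ or the competing procedure. Its sampled version has the same order of running time as the three criteria of [3C]. Its size guarantee is weaker than that of the search in [EhH89], and we have not compared it experimentally with the earlier criteria.

The proofs use the complete specification of the table, and we make no claim for partial tables. We have not optimized the powers of $\ell$, and we do not claim that the exponents in Theorems 4.2, 4.10 and 4.12 are best possible. Theorem 4.12 gives no information when all $3^L$ cubes may be queried in superposition. Whether its dependence on $M$ can be removed is left open.
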